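\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}_{k,\theta}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}

\title{Optimal Rates for Learning\\ Sparse Low-Threshold Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the sample complexity of learning non-negative linear classifiers on $[0,1]^d$ with $\ell_1$-norm at most $k$ and threshold $\theta$, under the hinge loss. For proper learners it is $\theta k\ln(d/\delta)/\epsilon^2$, and every empirical risk minimizer attains it. This removes the cubed logarithm of the sample size from the bound of Sabato, Shalev-Shwartz, Srebro, Hsu and Zhang, and shows that the remaining factors are necessary. Improper learners can do better. If the best loss in the class is at most $L\le1$, their sample complexity is $(L+\epsilon)(\Gamma+\ln(1/\delta))/\epsilon^2$, where $\Gamma=sk\ln(1+d/(sk))$ and $s=\min\{\theta,k-\theta\}+\frac12$. For $d\ge sk$ we also determine the optimal regret and mistake bound of online prediction.
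\end{abstract}

\noindent\textbf{Keywords:} linear classifiers, hinge loss, empirical risk minimization, improper learning, online learning, minimax rates

\section{Introduction}

We study how many examples are needed to compete with the best predictor in the class
\[
\cH=\bigl\{x\mapsto\ip{w,x}-\theta \;\big|\; w\in\R_+^d,\ \|w\|_1\le k\bigr\},\qquad x\in[0,1]^d .
\]
A prediction $h(x)$ for a label $y\in\{\pm1\}$ is charged the hinge loss $[\frac12-yh(x)]_+$. Write $r=\theta+\frac12$. For integer $r$ the class represents every $r$-of-$k$ formula with zero loss, from monotone disjunctions at $r=1$ to conjunctions at $r=k$.

Bounds that use only the norm constraint give a sample complexity of order $k^2\ln(d)/\epsilon^2$. \citet{SSSHZ} showed that $k^2$ can be replaced by $rk$, although uniform convergence over $\cH$ fails at that rate. Their main theorem bounds the excess loss of empirical risk minimization (ERM) on $m$ examples, with probability $1-\delta$, by
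\begin{equation}\label{eq:old}
O\left(\sqrt{\frac{rk\,(\ln(d)\ln^3(3m)+\ln(1/\delta))}{m}}+\frac{r\ln(1/\delta)}{m}\right).
\end{equation}
They also gave an online algorithm with regret $O(\sqrt{rk\ln(d)T})$, whose batch version has expected excess loss $O(\sqrt{rk\ln(d)/m})$. That learner is improper: its output need not belong to $\cH$. Their lower bound on the sample complexity is $\Omega(\theta k/\epsilon^2)$, for $1\le\theta\le k/2$.

These results leave open whether ERM really pays the factor $\ln^3(3m)$, how the optimal rate depends on $d$ and $\delta$, and whether any learner can go below $rk\ln(d)/\epsilon^2$. We answer all three questions. Define
\[
s=\min\{\theta,k-\theta\}+\tfrac12,\qquad \Gamma=sk\,\ln\Bigl(1+\frac{d}{sk}\Bigr).
\]
The following statements hold with universal constants for all $d\ge2$, $\frac12\le\theta\le k-\frac12$, $\epsilon\le\frac1{36}$ and $\delta\le\frac1{16}$. These are all the thresholds at which both labels can be predicted with zero loss.

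\begin{itemize}
\item The sample complexity of proper learning is
\begin{equation}\label{eq:proper}
\Theta\left(\frac{rk\ln(d/\delta)}{\epsilon^2}\right),
\end{equation}
and every ERM attains it. The upper bound is Theorem~\ref{thm:erm} in Section~\ref{sec:erm}, and the lower bound is Theorem~\ref{thm:lowproper} in Section~\ref{sec:lower}.

\item For arbitrary learners, and distributions on which the best loss in $\cH$ is at most $L\in[0,\infty]$, the sample complexity is
\begin{equation}\label{eq:improper}
\Theta\left(\frac{\min\{L,1\}+\epsilon}{\epsilon^2}\,\bigl(\Gamma+\ln(1/\delta)\bigr)\right).
\end{equation}
The learner does not need to know $L$, and the lower bound holds already for binary instances. See Theorem~\ref{thm:improper} in Section~\ref{sec:online} and Theorem~\ref{thm:lowall} in Section~\ref{sec:lower}.

\item If $d\ge sk$, the minimax regret of online prediction over $T\ge\Gamma$ rounds is $\Theta(\sqrt{\Gamma T})$. The optimal mistake bound on sequences that $\cH$ fits with zero loss is $\Theta(\Gamma)$. See Corollaries~\ref{cor:online} and~\ref{cor:lowonline}.
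\end{itemize}

The quantity $\Gamma$ is $O(rk\ln d)$, and it can be much smaller. It never exceeds $d$, it is $O(rk)$ when $d=O(rk)$, and for conjunctions it is $k\ln(1+d/k)$ instead of $k^2\ln d$. The two rates also differ in their dependence on $\epsilon$. For $L=0$ the expression \eqref{eq:improper} is linear in $1/\epsilon$, whereas for $r\le k/2$ and large $d$ every proper learner still needs $\Omega(rk\ln(d)/\epsilon^2)$ examples (Theorem~\ref{thm:lowsep}).

ERM is a linear program, so \eqref{eq:proper} is attained efficiently. Our improper learners do not run in polynomial time, and we do not know whether \eqref{eq:improper} can be attained efficiently.

\subsection{Related Prior Work}

The closest work is that of \citet{SSSHZ}, whose bounds are the best that we know of for general $\theta$. We reuse two of their ideas: a good predictor must have a small average value on negative examples, and shattered sets for a low threshold can be assembled from disjoint blocks. Earlier, \citet{Lit} proved a mistake bound of $O(\theta k\ln d)$ for Winnow, and a lower bound of order $k\ln(d/k)$ for disjunctions. For disjunctions on binary instances, \citet{AW} gave an efficient algorithm with a small-loss bound governed by $k\ln(d/k)$. This agrees with $\Gamma$ at $\theta=\frac12$, $d\ge2k$.

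General results for $\ell_1$-bounded predictors do not use the threshold, and their complexity terms here are of order at least $k^2\ln d$. This applies to the Rademacher bounds of \citet{KST}, and to the margin bounds of \citet{SFBL} and their tight form due to \citet{LS}. The margin bounds concern the zero-one error, not the excess hinge loss.

Our upper bounds use Maurey's random sparsification \citep{Pisier}, which \citet{LS} also combine with contraction. The ERM analysis uses a Poisson number of random coordinates, as in the rounding of coverage functions by \citet{DRY}. The relation between truncated linear functions and coverage functions was studied by \citet{DDSSS}.

Exponential weights over a Maurey grid were used for the square loss by \citet{GY}. Their grid is refined as the horizon grows, while ours is fixed. Bayesian mixtures serve as improper learners for logistic regression \citep{KN,FKLMS}, and \citet{QRZ} obtain small-loss hinge bounds from exponential weights over linear predictors. Absorbing a second-order term in the gap between a surrogate loss and the loss of a randomized prediction is an idea that appears in \citet{vdH}. For $d<sk$, our upper bound in \eqref{eq:improper} is a direct reduction to the optimal agnostic learner of \citet{MQZ}.

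\section{Notations and Definitions}

Throughout, $d\ge2$, $k\ge1$ and $0\le\theta\le k$, so that $\frac12\le s\le r\le\frac32k$. The letters $C$ and $c$ stand for positive universal constants that may change from line to line. We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The coordinates of $x$ are $x[j]$, and $\be_1,\dots,\be_d$ is the standard basis.

The loss of a predictor $h:[0,1]^d\to\R$ is $\ell(x,y,h)=[\frac12-yh(x)]_+$. A vector $w$ is identified with the predictor $\ip{w,\cdot}-\theta$. If $h$ takes values in $[-\frac12,\frac12]$, its loss lies in $[0,1]$, and equals the error probability of the classifier that outputs $+1$ with probability $\frac12+h(x)$.

For a distribution $D$ on $[0,1]^d\times\{\pm1\}$, let $\ell(h)=\E[\ell(X,Y,h)]$. Let $w^*$ minimize $\ell$ over $\cH$, and put $\ell^*=\ell(w^*)$. Note that $\ell^*\le\ell(\bzero)\le r$. Averages over an i.i.d.\ sample are denoted by $\hat\E$ and $\hat\ell$. A possibly randomized learner \emph{$(\epsilon,\delta)$-learns} $D$ if its output satisfies $\ell(h)\le\ell^*+\epsilon$ with probability at least $1-\delta$. It is \emph{proper} if its output is always in $\cH$. The sample complexity of a family of distributions is the least sample size with which one learner $(\epsilon,\delta)$-learns all of them.

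For $w\in\cH$, the notation $J\sim w$ means that $\P[J=j]=w[j]/k$ for $j\in[d]$, and $J=0$ with the remaining probability. We set $x[0]=0$ and $\be_0=\bzero$, so that $\E\,x[J]=\ip{w,x}/k$.

\subsection{Rademacher Complexity}

For a bounded set $A\subseteq\R^m$, let $\rad(A)=\frac1m\E\sup_{a\in A}\sum_i\sigma_ia[i]$, where the $\sigma_i$ are independent uniform signs. We use three standard facts \citep[Chapter 26]{SB}.
\begin{itemize}
\item[(R1)] Applying a $\lambda$-Lipschitz function $\psi_i$ to the $i$th coordinate, for each $i$, multiplies $\rad(A)$ by at most $\lambda$. Translating $A$ does not change $\rad(A)$.
\item[(R2)] If $A\subseteq[0,1]^m$ is finite, then $\rad(A)\le\sqrt{2\ln|A|/m}$.
\item[(R3)] Let $\mathcal F$ be a class of functions into $[-b,b]$ whose restriction to any $m$ points has Rademacher complexity at most $R$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $\E f-\hat\E f\le2R+b\sqrt{2\ln(2/\delta)/m}$.
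\end{itemize}

\subsection{Probability Tools}

Let $\hat\mu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. By Bernstein's inequality, for every $\kappa>0$,
\begin{equation}\label{eq:bern}
\P\bigl[|\hat\mu-\mu|>\sqrt{2\kappa\mu}+\kappa\bigr]\le2e^{-n\kappa}.
\end{equation}

The lower bounds use the following facts about distributions $P,P'$ on a finite set \citep[Chapter 2]{Tsy}. The two error probabilities of any test between $P$ and $P'$ from $m$ examples sum to at least
\begin{equation}\label{eq:lecam}
\tfrac12\Bigl(\sum_z\sqrt{P(z)P'(z)}\Bigr)^{2m}.
\end{equation}
If an event determined by $m$ examples and independent randomness has probability $p$ under $P$ and $p'$ under $P'$, then by data processing
\begin{equation}\label{eq:kl}
m\KL(P\|P')\ge p\ln(1/p')-\ln2 .
\end{equation}
For Bernoulli distributions with means $p$ and $p'$, the divergence is at most $(p-p')^2/(p'(1-p'))$.

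Finally, we need two results on VC classes. We apply both to affine halfspaces, which have VC dimension $n+1$ in $\R^n$.

\begin{proposition}[\citealp{HW,BEHW}]\label{prop:net}
Consider a distribution on a finite set, a family of subsets of VC dimension at most $v\ge1$, and $p\in(0,\frac12]$. Some set of at most $Cvp^{-1}\ln(1/p)$ points meets every member of the family whose probability is at least $p$.
\end{proposition}

\begin{proposition}[\citealp{MQZ}, Theorem 1]\label{prop:mqz}
For each class of binary classifiers of VC dimension at most $v\ge1$ on a finite domain, there is a learner with the following guarantee. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $m$ examples, it outputs a binary classifier with error at most
\[
\mathrm{opt}+C\left(\sqrt{\frac{\mathrm{opt}\cdot(v+\ln(48/\delta))}{m}}+\frac{v+\ln(48/\delta)}{m}\right),
\]
where $\mathrm{opt}$ is the least error in the class.
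\end{proposition}

\section{Online Algorithm}\label{sec:online}

The algorithm keeps a distribution over a finite grid. Let
\[
N=\lceil sk\rceil,\qquad G=\{v\in\cH : Nv/k\in\mathbb Z^d\},\qquad \Lambda=\ln|G|=\ln\binom{N+d}{N}.
\]
Since $\Lambda\le N(1+\ln(1+d/N))$ and $sk\le N\le2sk$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\le5\Gamma\qquad\text{whenever } d\ge sk .
\end{equation}
Predictions are turned into probabilities by $F(z)=\frac12\bigl(1+\frac{z}{1+|z|}\bigr)$. This is an increasing bijection from $\R$ to $(0,1)$, with $F(-z)=1-F(z)$.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\begin{center}\textsc{Conservative Grid Mixture}\end{center}
\textbf{parameter:} $\eta\in(0,\frac1{10}]$; set $\tau=(1-5\eta)/2$.\\[2pt]
\textbf{initialize:} $\pi_1$ is uniform on $G$.\\[2pt]
\textbf{prediction rule:} define $a_t(x)$ by
\[
F(\eta a_t(x))=\sum_{v\in G}\pi_t(v)\,F\bigl(\eta(\ip{v,x}-\theta)\bigr),
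\]
and let $h_t(x)$ be $a_t(x)/(2\tau)$ clipped to $[-\frac12,\frac12]$.\\[2pt]
\textbf{update rule:} if $y_ta_t(x_t)\ge\tau$, set $\pi_{t+1}=\pi_t$. Otherwise set
\[
\pi_{t+1}(v)\propto\pi_t(v)\,F\bigl(\eta y_t(\ip{v,x_t}-\theta)\bigr).
\]
\end{minipage}}
\end{center}

The grid is coarse: rounding a vector to $G$ can move its predictions by a constant, and so can change its hinge loss by a constant. We therefore measure the cost of rounding with the smooth function
\[
g(z)=\frac1{2F(z)}=1-z+\frac{2[z]_+^2}{1+2[z]_+}.
\]
It is positive and decreasing, and its derivative $-(1+2[z]_+)^{-2}$ is $4$-Lipschitz. Hence, for every real $z$ and every bounded random variable $Z$,
\begin{equation}\label{eq:g}
1-z\le g(z)\le1-z+2[z]_+^2,\qquad \E\,g(Z)\le g(\E Z)+2\Var Z .
\end{equation}
In the next lemma the loss enters at order $\eta$, while rounding costs only order $\eta^2$.

\begin{lemma}\label{lem:round}
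For every $u\in\cH$ there is a random $V\in G$ such that, for all $(x,y)$,
\[
\E\,g\bigl(\eta y(\ip{V,x}-\theta)\bigr)\le1-\eta\tau+\eta(1+4\eta)\,\ell(x,y,u).
\]
\end{lemma}

\begin{proof}
Let $V=\frac kN\sum_{i=1}^N\be_{J_i}$, with independent $J_i\sim u$. Put $Z=\ip{V,x}$, $z=\ip{u,x}$ and $l=[\frac12-y(z-\theta)]_+$. Since $Z$ is an average of $N$ independent variables in $[0,k]$ with mean $z$,
\[
0\le Z\le k,\qquad \E Z=z,\qquad \Var Z\le z(k-z)/N .
\]
We use nothing else about $Z$. These facts, the value of $s$, and the claim are all invariant under replacing $(Z,z,\theta,y)$ by $(k-Z,k-z,k-\theta,-y)$. So we may assume that $\theta\le k/2$. Then $s=\theta+\frac12$ and $\Var Z\le z/s$.

If $y=+1$ and $z>s$, replace $Z$ by $(s/z)Z$ and $z$ by $s$. The left-hand side of the claim can only increase, because $g$ is decreasing. The value $l=0$ is unchanged, and the new variance is at most $1$. Thus we may assume that $z\le s$ when $y=+1$, while keeping $\Var Z\le z/s$. When $y=-1$ we have $z\le l+\theta-\frac12\le l+s$. In both cases
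\[
\Var Z\le1+l/s\le1+2l .
\]
Since $y(z-\theta)\ge\frac12-l$, \eqref{eq:g} and the monotonicity of $g$ give
\[
\E\,g(\eta y(Z-\theta))\le g\bigl(\eta(\tfrac12-l)\bigr)+2\eta^2(1+2l)
\le1-\frac\eta2+\eta l+\frac{\eta^2}2+2\eta^2(1+2l).
\]
The last expression equals $1-\eta\tau+\eta(1+4\eta)l$.
\end{proof}

The main property of the algorithm is the following inequality. The loss of the comparator appears inside a logarithm. This will give a confidence term that is free of $k$, although that loss can be of order $k$.

\begin{theorem}\label{thm:product}
Let $\alpha=\frac{\eta(1-5\eta)}{1-\eta\tau}$ and $\beta=\frac{\eta(1+4\eta)}{1-\eta\tau}$. For every sequence $(x_1,y_1),\dots,(x_T,y_T)$ and every $u\in\cH$,
\[
\sum_{t=1}^T\ln\bigl(1+\alpha\,\ell(x_t,y_t,h_t)\bigr)\le\Lambda+\sum_{t=1}^T\ln\bigl(1+\beta\,\ell(x_t,y_t,u)\bigr).
\]
\end{theorem}

\begin{proof}
Write $a_t=a_t(x_t)$ and $l_t=\ell(x_t,y_t,h_t)$, and let $U=\{t:y_ta_t<\tau\}$. For $t\in U$, the normalizing constant of the update is $F(\eta y_ta_t)$, by the symmetry of $F$. Therefore, for each $v\in G$, the inequality $\pi_{T+1}(v)\le1$ reads
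\[
\sum_{t\in U}\ln g(\eta y_ta_t)\le\Lambda+\sum_{t\in U}\ln g\bigl(\eta y_t(\ip{v,x_t}-\theta)\bigr).
\]
Substitute the random vector of Lemma~\ref{lem:round} for $v$ and take expectations. By Jensen's inequality,
\[
\sum_{t\in U}\ln g(\eta y_ta_t)\le\Lambda+\sum_{t\in U}\ln\Bigl((1-\eta\tau)\bigl(1+\beta\,\ell(x_t,y_t,u)\bigr)\Bigr).
\]
For $t\in U$ the prediction rule gives $l_t\le(\tau-y_ta_t)/(2\tau)$, so
\[
g(\eta y_ta_t)\ge1-\eta y_ta_t\ge1-\eta\tau+2\eta\tau l_t=(1-\eta\tau)(1+\alpha l_t).
\]
The factors $1-\eta\tau$ cancel, which proves the claim with both sums restricted to $U$. For $t\notin U$ we have $l_t=0$, and the corresponding term on the right is non-negative.
\end{proof}

\begin{corollary}\label{cor:online}
For every sequence and every $u\in\cH$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ell(x_t,y_t,h_t)\le(1+21\eta)\sum_{t=1}^T\ell(x_t,y_t,u)+\frac{3\Lambda}\eta .
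\end{equation}
If the algorithm is run on $m$ i.i.d.\ examples and $\bar h=\frac1m\sum_{t=1}^mh_t$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:batch}
\ell(\bar h)\le(1+21\eta)\,\ell^*+\frac{3(\Lambda+2\ln(2/\delta))}{\eta m}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\alpha'=\alpha/(1+\alpha)$. From $\eta\le\frac1{10}$ we get $\eta/2\le\alpha\le\eta$, and hence
\begin{equation}\label{eq:consts}
\frac1{\alpha'}\le\frac3\eta,\qquad \frac\beta{\alpha'}\le\frac{(1+\eta)(1+4\eta)}{1-5\eta}\le1+21\eta .
\end{equation}
The losses $l_t=\ell(x_t,y_t,h_t)$ lie in $[0,1]$, so $(1+\alpha l_t)^{-1}\le1-\alpha'l_t$ by convexity. In particular $\ln(1+\alpha l_t)\ge\alpha'l_t$. Now \eqref{eq:regret} follows from Theorem~\ref{thm:product}, the bound $\ln(1+z)\le z$, and \eqref{eq:consts}.

In the i.i.d.\ case, $h_t$ is determined by the first $t-1$ examples. Given these, the expectation of $(1+\alpha l_t)^{-1}$ is at most $1-\alpha'\ell(h_t)\le e^{-\alpha'\ell(h_t)}$. It follows that the first of the two products
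\[
\prod_{t=1}^m\frac{e^{\alpha'\ell(h_t)}}{1+\alpha l_t},\qquad\qquad
\prod_{t=1}^m\frac{1+\beta\,\ell(x_t,y_t,w^*)}{e^{\beta\ell^*}}
\]
has expectation at most $1$. So does the second, by independence. By Markov's inequality, both are at most $2/\delta$ with probability at least $1-\delta$. On this event Theorem~\ref{thm:product} gives
\[
\alpha'\sum_{t=1}^m\ell(h_t)\le\Lambda+\beta m\ell^*+2\ln(2/\delta).
\]
Convexity of the loss and \eqref{eq:consts} yield \eqref{eq:batch}.
\end{proof}

Given an upper bound $B>0$ on the total loss of the best $u$, the choice $\eta=\min\{\frac1{10},\sqrt{\Lambda/B}\}$ in \eqref{eq:regret} gives regret at most $24\sqrt{B\Lambda}+30\Lambda$. The same bound always holds with $B=T$, because the algorithm loses at most $T$. If some $u$ has zero loss, then with $\eta=\frac1{10}$ the classifiers $\sign(h_t)$ make at most $60\Lambda$ mistakes, since each mistake costs at least $\frac12$. For $d\ge sk$, \eqref{eq:Lambda} lets us replace $\Lambda$ by $5\Gamma$ in these bounds.

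In the statistical setting, $\eta$ can be chosen from the data and the restriction on $d$ can be dropped.

\begin{theorem}\label{thm:improper}
For every $m\ge1$ and $\delta\in(0,\frac12]$ there is a learner that outputs $h:[0,1]^d\to[-\frac12,\frac12]$ such that, for every $D$, with probability at least $1-\delta$,
\[
\ell(h)\le\ell^*+C\left(\sqrt{\frac{\min\{\ell^*,1\}\,(\Gamma+\ln(1/\delta))}{m}}+\frac{\Gamma+\ln(1/\delta)}m\right).
\]
\end{theorem}

\begin{proof}
Since $\ell(h)\le1$, we may assume that $\ell^*\le1$ and $m\ge4$.

Suppose first that $d\ge sk$. Split the sample into four parts of size $n=\lfloor m/4\rfloor$, and let $\kappa=(\Lambda+2\ln(10/\delta))/n$. The learner uses one part for each of the following steps.
\begin{enumerate}
\item Run the online algorithm with $\eta=\frac1{10}$, and let $f_1$ be the averaged predictor.
\item Compute $B=\hat\ell(f_1)+3\kappa$.
\item Run the online algorithm with $\eta=\frac1{10}\sqrt{\kappa/B}$, and let $f_2$ be the averaged predictor.
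\item Output a predictor $h\in\{f_1,f_2\}$ of least empirical loss.
\end{enumerate}
Apply \eqref{eq:batch} to the two runs and \eqref{eq:bern} to the three empirical losses, each conditionally on the earlier parts. Each of these five bounds fails with probability at most $\delta/5$. Assume that they all hold. Then $\ell(f_1)\le3.1\ell^*+30\kappa$. Using $\sqrt{2\kappa z}\le z/2+\kappa$, we also get
\[
\tfrac12\ell(f_1)+\kappa\le B\le\tfrac32\ell(f_1)+5\kappa\le5\ell^*+50\kappa .
\]
If $\ell(f_1)>\ell^*$, then $B\ge\ell^*/2$, and so
\[
\ell(f_2)\le\ell^*+2.1\,\ell^*\sqrt{\kappa/B}+30\sqrt{\kappa B}\le\ell^*+C(\sqrt{\kappa\ell^*}+\kappa).
\]
Thus in every case $b=\min\{\ell(f_1),\ell(f_2)\}$ is at most $\ell^*+C(\sqrt{\kappa\ell^*}+\kappa)$. By the last step, $\Delta=\ell(h)-b$ satisfies
\[
\Delta\le\sqrt{2\kappa(b+\Delta)}+\sqrt{2\kappa b}+2\kappa\le2\sqrt{2\kappa b}+\Delta/2+3\kappa .
\]
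As $b\le C(\ell^*+\kappa)$, we conclude that $\ell(h)\le\ell^*+C(\sqrt{\kappa\ell^*}+\kappa)$. The claim follows from \eqref{eq:Lambda}.

Now suppose that $d<sk$, so that $\Gamma\ge d\ln2$. Round the coordinates of all instances down to multiples of $1/(km)$. This makes the domain finite, and changes the loss of $w^*$ by at most $1/m$. For $\xi$ uniform on $[-\frac12,\frac12]$,
\[
\P_\xi\bigl[\sign(\ip{w^*,x}-\theta-\xi)\ne y\bigr]=\min\{1,\ell(x,y,w^*)\}.
\]
Hence some affine halfspace has error at most $\ell^*+1/m$ on the rounded distribution. Apply Proposition~\ref{prop:mqz} with $v=d+1$, and let $h(x)$ be half of the label that the resulting classifier gives to the rounding of $x$. Then $\ell(h)$ equals the error of that classifier, and the claim follows.
\end{proof}

\section{ERM Upper Bound}\label{sec:erm}

We turn to proper learning, and prove the following sharpening of \eqref{eq:old}.

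\begin{theorem}\label{thm:erm}
For every $D$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\hat w$ of $\hat\ell$ over $\cH$ satisfies
\[
\ell(\hat w)\le\ell^*+27\sqrt{\frac{rk\ln(4d/\delta)}m}+\frac{6k\ln(4d/\delta)}m .
\]
\end{theorem}

The last term exceeds the square-root term only when both are larger than $r$, which already bounds the loss of $\bzero$. In that degenerate range such a term is needed, although \eqref{eq:old} does not display one. To see this, take $\theta=\frac12$, $d=2^m$, $Y=-1$, and $X$ uniform on $\{0,1\}^d$. With probability at least $1-1/e$ some coordinate $j$ vanishes on the sample, and then $k\be_j$ is an ERM with excess loss $k/2$.

The proof splits the loss into a linear part and a bounded part:
\begin{equation}\label{eq:split}
\ell(x,y,w)=\mathbb I[y=-1]\,\ip{w,x}+\phi_y(\ip{w,x}),
\end{equation}
where $\phi_{+1}(z)=[r-z]_+$ and $\phi_{-1}(z)=-\min\{z,r-1\}$. Both functions are $1$-Lipschitz, at least $-r$, and constant on $[r,\infty)$. Section~\ref{sec:lin} controls the linear part relative to its mean. Section~\ref{sec:bdd} shows that the bounded part converges uniformly over $\cH$, and this is where the factor $\ln^3(3m)$ is saved. Section~\ref{sec:comb} combines the two. Throughout, $\kappa=\ln(4d/\delta)/m$.

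\subsection{Convergence of the Linear Part}\label{sec:lin}

Let $\mu=\E[\mathbb I[Y=-1]X]\in\R_+^d$, and let $\hat\mu$ be its empirical counterpart.

\begin{lemma}\label{lem:lin}
With probability at least $1-\delta/2$, every $w\in\cH$ satisfies
\[
|\ip{w,\mu-\hat\mu}|\le\sqrt{2k\kappa\,(\ell(w)+r)}+k\kappa .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bern} and a union bound, with probability at least $1-\delta/2$ we have $|\mu[j]-\hat\mu[j]|\le\sqrt{2\kappa\mu[j]}+\kappa$ for all $j$. Multiply by $w[j]$ and sum over $j$. By Cauchy--Schwarz, $\sum_jw[j]\sqrt{\mu[j]}\le\sqrt{k\ip{w,\mu}}$. By \eqref{eq:split}, $\ip{w,\mu}\le\ell(w)+r$.
\end{proof}

\subsection{Convergence of the Bounded Part}\label{sec:bdd}

Contracting $\phi_y(z)$ to $z$ would discard the fact that $\phi_y$ is constant beyond $r$. We contract it to $e^{-z/r}$ instead. The resulting functions are exact averages of products with $k/r$ factors in expectation, so no covering argument is needed.

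\begin{lemma}\label{lem:poisson}
For any $m$ examples, the set $A=\{(\phi_{y_i}(\ip{w,x_i}))_{i\in[m]}:w\in\cH\}$ satisfies
\[
\rad(A)\le e\sqrt{\frac{2rk\ln(d+1)}m}.
\]
\end{lemma}

\begin{proof}
Let $\psi_i(q)=\phi_{y_i}(-r\ln\bar q)$, where $\bar q$ is $q$ clipped to $[1/e,1]$. This function is $er$-Lipschitz. Since $\phi_{y_i}$ is constant on $[r,\infty)$, we have $\psi_i(e^{-z/r})=\phi_{y_i}(z)$ for all $z\ge0$. By (R1),
\[
\rad(A)\le er\,\rad(A'),\qquad\text{where } A'=\bigl\{(e^{-\ip{w,x_i}/r})_{i\in[m]}:w\in\cH\bigr\}.
\]
Let $\nu$ be Poisson with mean $k/r$, and let $J_1,J_2,\ldots\sim w$, all independent. Then
\[
\E\prod_{a=1}^{\nu}(1-x[J_a])=\E\,\bigl(1-\ip{w,x}/k\bigr)^\nu=e^{-\ip{w,x}/r}.
\]
For $n\ge0$, let $A_n\subseteq[0,1]^m$ consist of the vectors $(\prod_{a=1}^n(1-x_i[j_a]))_{i\in[m]}$ with $j_1,\dots,j_n\in\{0,\dots,d\}$. Thus $|A_n|\le(d+1)^n$. The law of $\nu$ does not depend on $w$, so for every $\sigma\in\{\pm1\}^m$,
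\[
\sup_{a\in A'}\ip{\sigma,a}\le\sum_{n\ge0}\P[\nu=n]\,\max_{a\in A_n}\ip{\sigma,a}.
\]
Averaging over $\sigma$, and using (R2) and Jensen's inequality, we obtain
\[
\rad(A')\le\E\sqrt{\frac{2\nu\ln(d+1)}m}\le\sqrt{\frac{2k\ln(d+1)}{rm}}.\qedhere
\]
\end{proof}

\subsection{Combining the Two Parts}\label{sec:comb}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
The functions $f_w(x,y)=\phi_y(\ip{w,x})-\phi_y(\ip{w^*,x})$ take values in $[-r,r]$. By Lemma~\ref{lem:poisson}, (R1), (R3) and $r\le\frac32k$, with probability at least $1-\delta/2$ every $w\in\cH$ satisfies
\[
\E f_w-\hat\E f_w\le2e\sqrt{2rk\kappa}+r\sqrt{2\kappa}\le9.5\sqrt{rk\kappa}.
\]
Assume that this event and the event of Lemma~\ref{lem:lin} both hold, and let $\Delta=\ell(\hat w)-\ell^*\ge0$. Using $\hat\ell(\hat w)\le\hat\ell(w^*)$, the decomposition \eqref{eq:split} and $\ell^*\le r$, we get
\begin{align*}
\Delta&\le(\E f_{\hat w}-\hat\E f_{\hat w})+|\ip{\hat w,\mu-\hat\mu}|+|\ip{w^*,\mu-\hat\mu}|\\
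&\le9.5\sqrt{rk\kappa}+\sqrt{2k\kappa(2r+\Delta)}+2\sqrt{rk\kappa}+2k\kappa\\
&\le13.5\sqrt{rk\kappa}+\Delta/2+3k\kappa .
\end{align*}
The last step uses $\sqrt{2k\kappa\Delta}\le\Delta/2+k\kappa$. Solving for $\Delta$ proves the theorem.
\end{proof}

Theorems~\ref{thm:erm} and~\ref{thm:improper} give the upper bounds in \eqref{eq:proper} and \eqref{eq:improper}. It remains to match them.

\section{Lower Bounds}\label{sec:lower}

In this section $\frac12\le\theta\le k-\frac12$, so that $1\le r\le k$. We also assume that $0<\epsilon\le\frac1{36}$ and $0<\delta\le\frac1{16}$.

\subsection{Lower Bound for Arbitrary Learners}

\begin{theorem}\label{thm:lowall}
Let $L\in[0,\infty]$. Suppose that a learner $(\epsilon,\delta)$-learns, from $m$ examples, every distribution on $\{0,1\}^d\times\{\pm1\}$ with $\ell^*\le L$. Then
\[
m\ge c\,\frac{\min\{L,1\}+\epsilon}{\epsilon^2}\,\bigl(\Gamma+\ln(1/\delta)\bigr).
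\]
\end{theorem}

We first find a small set of sign vectors whose convex hull contains a cube. From it we build $\Omega(\Gamma)$ points on which $\cH$ realizes every labeling with margin exactly $\frac12$. The theorem then follows by the usual testing argument \citep[Chapter 14]{DGL}.

The first lemma replaces the Hadamard matrices of \citet{SSSHZ}. It is a form of a known property of random sign polytopes \citep{GH,LPRT}; see \citet{MS} for the connection with shattering. We include a short proof, which uses the net theorem as in \citet{Nas}.

\begin{lemma}\label{lem:cube}
There is a universal integer $K\ge2$ such that, for all integers $q,b\ge1$, some set $A\subseteq\{\pm1\}^{qb}$ with $|A|\le qK^b$ has a convex hull that contains $\frac1{2\sqrt q}[-1,1]^{qb}$.
\end{lemma}

\begin{proof}
Fix $\lambda\in\R^{qb}$, let $\sigma$ be uniform on $\{\pm1\}^{qb}$, and split the coordinates into $b$ groups of size $q$. For a group $I$, the sum $W=\sum_{i\in I}\lambda[i]\sigma[i]$ is symmetric and satisfies $\E W^4\le3(\E W^2)^2$. By the Paley--Zygmund inequality for $W^2$, with probability at least $\frac12\cdot\frac9{16}\cdot\frac13=\frac3{32}$,
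\[
W\ge\frac12\sqrt{\E W^2}\ge\frac1{2\sqrt q}\sum_{i\in I}|\lambda[i]| .
\]
The groups are independent, so the halfspace $\{a:\ip{\lambda,a}\ge\|\lambda\|_1/(2\sqrt q)\}$ has probability at least $(3/32)^b$. By Proposition~\ref{prop:net}, one set $A$ of at most $Cqb^2(32/3)^b\le qK^b$ sign vectors meets all of these halfspaces. The support function of $A$ therefore dominates that of the cube, which proves the inclusion.
\end{proof}

\begin{lemma}\label{lem:shatter}
There are $n\ge c\Gamma$ points $x_1,\dots,x_n\in\{0,1\}^d$ such that, for each $y\in\{\pm1\}^n$, some $w_y\in\cH$ satisfies $\ip{w_y,x_i}-\theta=y[i]/2$ for all $i$.
\end{lemma}

\begin{proof}
If $d\le K$, then $\Gamma\le K$, and the single point $\be_1$ with weights $(\theta\pm\frac12)\be_1$ suffices. So let $d'=d-1\ge K$.

Assume first that $\theta\le k/2$. We will use only the first $d'$ coordinates. Put
\[
Q=\max\{1,\lfloor\theta^2\rfloor\},\qquad M=\lfloor k/(2\theta)\rfloor,\qquad P=MQ\ge\theta k/8\ge sk/16 .
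\]
For any $q\in[Q]$ and $b\ge1$, there is a set $A$ of at most $qK^b$ sign vectors whose convex hull contains $\frac1{2\theta}[-1,1]^{qb}$. For $\theta\ge1$ this is Lemma~\ref{lem:cube}. For $\theta<1$ we have $q=1$, and we take $A=\{\pm1\}^b$.

Define $qb$ points, with coordinates indexed by $A$, by $x_i[a]=(1+a[i])/2$. Given $y\in\{\pm1\}^{qb}$, write $y/(2\theta)=\sum_{a\in A}\pi[a]\,a$ for a probability vector $\pi$. Then $w=2\theta\pi$ has norm $2\theta$, and $\ip{w,x_i}=\theta+y[i]/2$. Placing $j\le M$ copies of this construction on disjoint coordinates keeps the total norm at most $k$. This gives $n=jqb$ points with the required property, provided that $jqK^b\le d'$. We choose the parameters in two ways.
\begin{itemize}
\item If $d'\ge KP$, take $j=M$, $q=Q$ and $b=\lfloor\log_K(d'/P)\rfloor\ge1$. Then $1+d/P\le3K^{b+1}$, so $n\ge cP\ln(1+d/P)$. This is increasing in $P$, and so is at least $c\Gamma/16$.
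\item If $d'<KP$, take $b=1$, $q=\min\{Q,\lfloor d'/K\rfloor\}$ and $j=\lfloor d'/(Kq)\rfloor$. We have $j<M$ if $q=Q$, and $j=1$ otherwise. Moreover, $n\ge d'/(2K)\ge\Gamma/(4K)$, because $\Gamma\le d$.
\end{itemize}

If $\theta>k/2$, apply the construction to the threshold $k-\theta$, which has the same $\Gamma$. Use the last coordinate, on which all points vanish, to bring the norm of each $w_y$ up to exactly $k$. Then $\ip{w_{-y},\bone-x_i}-\theta=y[i]/2$, so the points $\bone-x_i$ have the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowall}]
Take the points of Lemma~\ref{lem:shatter}, which are necessarily distinct and non-zero. Let $L_0=\min\{L,\frac12\}$, $\rho=L_0+16\epsilon\le1$ and $\gamma=16\epsilon/\rho\le1$. For $y\in\{\pm1\}^n$, define $D_y$ as follows. With probability $1-\rho$ the example is $(\bzero,-1)$. Otherwise the instance is $x_i$ for a uniform $i$, and its label is $y[i]$ with probability $(1+\gamma)/2$. Under $D_y$,
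\[
\ell^*\le\ell(w_y)=\rho(1-\gamma)/2=L_0/2\le L .
\]

For a predictor $h$, let $\hat y[i]=\sign(h(x_i))$, breaking ties arbitrarily. The losses of $h$ on the two labels at $x_i$ sum to at least $1$. Its conditional loss at $x_i$ is therefore at least $(1-\gamma)/2+\gamma\,\ell(x_i,y[i],h)$, and $\ell(x_i,y[i],h)\ge\frac12$ when $\hat y[i]\ne y[i]$. Writing $\operatorname{dist}$ for the fraction of coordinates on which two vectors differ, we get
\[
\ell(h)-\ell^*\ge\tfrac12\rho\gamma\operatorname{dist}(\hat y,y)=8\epsilon\operatorname{dist}(\hat y,y).
\]
So under each $D_y$, the learner achieves $\operatorname{dist}(\hat y,y)\le\frac18$ with probability at least $1-\delta$.

If $\operatorname{dist}(y,y')=\zeta$, then since $\rho\gamma^2\le16\epsilon\le\frac12$,
\[
\sum_z\sqrt{D_y(z)D_{y'}(z)}=1-\zeta\rho\bigl(1-\sqrt{1-\gamma^2}\bigr)\ge1-\zeta\rho\gamma^2\ge e^{-2\zeta\rho\gamma^2}.
\]
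We apply \eqref{eq:lecam} twice. Taking $y'=-y$ gives $2\delta\ge\frac12e^{-4m\rho\gamma^2}$. Next, take pairs that differ only in coordinate $i$, use $\hat y[i]$ as the test, and average over $i$ and a uniform $y$. This gives
\[
\tfrac14e^{-4m\rho\gamma^2/n}\le\E\operatorname{dist}(\hat y,y)\le\tfrac18+\delta\le\tfrac3{16}.
\]
Together, $4m\rho\gamma^2\ge\max\{\frac12\ln(1/\delta),\,n\ln\frac43\}$. The theorem follows, because $\rho\gamma^2=256\epsilon^2/(L_0+16\epsilon)$.
\end{proof}

The same points show that the online bounds of Section~\ref{sec:online} are optimal for $d\ge sk$.

\begin{corollary}\label{cor:lowonline}
Every online learner has expected regret at least $c\min\{T,\sqrt{\Gamma T}\}$ on some sequence of length $T$. It also makes at least $c\Gamma$ mistakes in expectation on some sequence that $\cH$ fits with zero loss.
\end{corollary}

\begin{proof}
Take $n'=\min\{n,T\}$ of the points of Lemma~\ref{lem:shatter}. Present each of them $q=\lfloor T/n'\rfloor$ times with independent uniform labels, and fill the remaining rounds with $(\bzero,-1)$. The learner's expected loss is at least $n'q/2$. By Khintchine's inequality, the vector $w_y$ for the majority labels has expected loss at most $n'(q/2-c\sqrt q)$. Since $n'\sqrt q\ge\sqrt{n'T/2}$, the first claim follows. For the second, present each of the $n$ points once, with a uniform label.
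\end{proof}

\subsection{Lower Bounds for Proper Learners}

The next theorem shows that ERM is optimal among proper learners in every dimension $d\ge2$. Both constructions in this subsection use fractional instances.

\begin{theorem}\label{thm:lowproper}
If a proper learner $(\epsilon,\delta)$-learns every distribution on $[0,1]^d\times\{\pm1\}$ from $m$ examples, then $m\ge rk\ln(d/\delta)/(3240\,\epsilon^2)$.
\end{theorem}

\begin{proof}
Let $\gamma=9\epsilon/r\le\frac14$. For $j\in[d]$, let $B\in\{0,1\}^d$ have independent coordinates, with mean $\frac12+\gamma$ in coordinate $j$ and mean $\frac12$ elsewhere. We define a number $p$ and a distribution $D_j$ in two cases.
\begin{itemize}
\item If $\theta\le k/2$, let $p=4r/(4r+3k)$, so that $(1-p)r/k=3p/4$. The example is $(\bone-B/2,-1)$ with probability $p$, and $(\frac rk\bone,+1)$ otherwise. Using $[z]_+\ge z$,
\[
\ell(w)\ge(1-p)\Bigl(r-\frac rk\|w\|_1\Bigr)+p\Bigl(\frac34\|w\|_1-\frac\gamma2w[j]+1-r\Bigr).
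\]
The terms in $\|w\|_1$ cancel. Equality holds at $w=k\be_j$, where the argument of $[\cdot]_+$ is always non-negative.
\item If $\theta>k/2$, let $p=1$, and let the example be $(B/2,+1)$. Since $\ip{w,B/2}\le k/2<r$, we have $\ell(w)=r-\frac14\|w\|_1-\frac\gamma2w[j]$.
\end{itemize}
In both cases $r/(2k)\le p\le2r/k$, and every $w\in\cH$ satisfies
\[
\ell(w)-\ell^*\ge\ell(w)-\ell(k\be_j)\ge\tfrac12p\gamma\,(k-w[j]).
\]
If $w[j]\le k/2$, this is at least $\gamma r/8>\epsilon$.

Let $E_j$ be the event that the learner's output has $w[j]>k/2$. These events are disjoint, and $E_j$ has probability at least $1-\delta$ under $D_j$. Under $D_1$, some $E_j$ with $j\ge2$ therefore has probability at most $\delta/(d-1)$. For this $j$, \eqref{eq:kl} gives
\[
m\KL(D_j\|D_1)\ge(1-\delta)\ln\frac{d-1}\delta-\ln2\ge\frac12\ln\frac d\delta ,
\]
where we used $d-1\ge d/2$, $\delta\le\frac1{16}$ and $\ln(d/\delta)\ge5\ln2$. On the other hand, $D_j$ and $D_1$ differ only in two coordinates of $B$, which is observed with probability $p$. Hence
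\[
\KL(D_j\|D_1)\le p\gamma^2\bigl(4+\tfrac{16}3\bigr)\le10p\gamma^2\le\frac{1620\,\epsilon^2}{rk}.\qedhere
\]
\end{proof}

The distributions in this proof have a large optimal loss. Our last result shows that in high dimension, and at constant confidence, proper learners face the same bound when the optimal loss is zero. Thus the small-loss rate of Theorem~\ref{thm:improper} requires an improper learner.

\begin{theorem}\label{thm:lowsep}
Let $r\le k/2$ and $d\ge(Krk/\epsilon^2)^2$, with $K$ as in Lemma~\ref{lem:cube}. If a proper learner $(\epsilon,\delta)$-learns every distribution with $\ell^*=0$ from $m$ examples, then $m\ge c\,rk\ln(d)/\epsilon^2$.
\end{theorem}

\begin{proof}
Let
\[
M=\lfloor k/(2r)\rfloor,\qquad q=\lfloor(r/(7\epsilon))^2\rfloor,\qquad b=\lfloor\log_K\sqrt d\rfloor,\qquad n=qb .
\]
Then $Mn\ge c\,rk\ln(d)/\epsilon^2$. The assumption on $d$ gives $MqK^b\le d$ and $K^b\ge\sqrt d/K\ge2M$.

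Take the set $A$ of Lemma~\ref{lem:cube}, and form $M$ disjoint blocks of coordinates, each indexed by $A$. Let $\lambda=(r-3\epsilon)M/k\le\frac12$. For $j\in[M]$ and $i\in[n]$, define a pair of instances $x_{j,i}^{+},x_{j,i}^{-}\in[0,1]^d$ that vanish outside block $j$, and satisfy $x_{j,i}^{\pm}[a]=\lambda(1\pm a[i])$ inside it. For $\sigma\in\{\pm1\}^{M\times n}$, let $D_\sigma$ be uniform on the $Mn$ examples $(x_{j,i}^{\sigma[j,i]},+1)$.

By Lemma~\ref{lem:cube}, weight $k/M$ can be distributed within each block so that every instance in the support of $D_\sigma$ has
\[
\ip{w,x}=(r-3\epsilon)\Bigl(1+\frac1{2\sqrt q}\Bigr)\ge(r-3\epsilon)\Bigl(1+\frac{7\epsilon}{2r}\Bigr)\ge r .
\]
Thus $\ell^*=0$ under every $D_\sigma$.

Draw $\sigma$ uniformly, and suppose that $m\le Mn/(2eK^2)$. With $t=\lceil n/2\rceil$, a given block receives $t$ or more examples with probability at most $(em/(Mt))^t\le K^{-n}\le1/(2M)$. So with probability at least $\frac12$, at least half of the pairs in every block are absent from the sample. Condition on such a sample and on the output $w$. The signs of the absent pairs are still independent and uniform.

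Let $W_j$ be the total weight of $w$ in block $j$. By convexity, the average loss of $w$ on the two members of a pair in this block is at least $[r-\lambda W_j]_+$. The contribution of the absent pairs to $\ell(w)$ therefore has conditional mean at least
\[
\frac1{2M}\sum_{j=1}^M[r-\lambda W_j]_+\ge\frac12\Bigl(r-\frac{\lambda k}M\Bigr)=\frac{3\epsilon}2 .
\]
Flipping all the absent signs reflects this contribution about its mean, so it is at least $3\epsilon/2$ with conditional probability at least $\frac12$. Hence, for some $\sigma$, the learner fails with probability at least $\frac14>\delta$. This contradiction shows that $m>Mn/(2eK^2)$.
\end{proof}

\end{document}
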